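\documentclass[preprint,authoryear,11pt,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\eps{\epsilon}
\def\cov{\mathbb{C}\mathrm{ov}}
\def\bmu{\bar\mu}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{athm}{Theorem}
\renewcommand{\theathm}{A.\arabic{athm}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\begin{frontmatter}

\title{The chi-square statistic maximized over the number of classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the null limit law of the standardized Pearson statistic maximized over all partitions of the $d$-dimensional cube into $k^d$ equal cubes, $k\le M_n$, where $M_n\to\infty$ and $M_n=\infty$ is allowed. For $d=1$ the limit is always Gumbel. For $d\ge2$ it is Gumbel when $M_n^d$ stays below an explicit multiple of $n^2\log\log n/\log^2n$, and Gaussian when it stays above. This gives the sharp asymptotic critical values that protect every data-driven choice of the number of classes.
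\end{abstract}

\end{frontmatter}

\section{Preliminaries}

To apply Pearson's test to continuous data one has to decide how many classes to use, and the decision is often made after seeing the data. For $n$ observations and $m_n\to\infty$ equiprobable classes, \cite{RW} show that the standardized statistic is asymptotically Gaussian, Poissonian or degenerate, according as $n/\sqrt{m_n}$ tends to infinity, to a positive constant or to zero. They motivate the problem by classes that depend on the collected sample, but their theorems concern a sequence $m_n$ fixed in advance. A critical value is valid for every data-driven choice exactly when it is valid for the \emph{maximum} of the statistic over the available choices. Here we find the limit law of this maximum. The search may be unrestricted, in which case it runs through all three regimes at once.

Fix $d\ge1$ and let $X,X_1,\ldots,X_n$ be iid uniform on $[0,1)^d$. Any simple hypothesis with a density reduces to this one by the conditional probability integral transform. Divide the cube into $m=k^d$ congruent half-open cubes, denote the class counts by $N_1,\ldots,N_m$, and put
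$$
\chi_n^2(k)=\sum_{i=1}^m\frac{(N_i-n/m)^2}{n/m},\qquad
T_n(k)=\frac{\chi_n^2(k)-(m-1)}{\sqrt{2m}},\qquad \mu_k=\frac{n^2}{2m}.
$$
If $U_n(k)$ is the number of pairs $i<j$ for which $X_i$ and $X_j$ share a class, then
\begin{equation}\label{rep}
T_n(k)=\frac{U_n(k)-(1-1/n)\mu_k}{\sqrt{\mu_k}}=\frac1n\sum_{i<j}h_k(X_i,X_j),
\end{equation}
where $h_k(x,y)=\sqrt{2/m}\,\big(m\,I(x,y\text{ share a class})-1\big)$. For every $x$,
\begin{equation}\label{hb}
\E h_k(x,X)=0,\quad \E h_k^2(x,X)\le2,\quad \E|h_k(x,X)|\le\sqrt{8/m},\quad |h_k|\le\sqrt{2m}.
\end{equation}
Let $M_n\in\{1,2,\ldots,\infty\}$ be any sequence tending to infinity. The object of study is
$$
T_n^*=\sup_{k\le M_n}T_n(k).
$$
Its behavior is described in terms of
$$
L=\log\min(M_n,n^{2/d}),\qquad Q_n=\frac{M_n^d\,\log^2n}{n^2\log\log n}\in(0,\infty]
$$
and of the constants
$$
\sigma^2=(2/3)^d,\qquad w=1-\sigma^2,\qquad \kappa=1-3\sigma^2+2^{1-d},\qquad c_d=\frac{9d^2w^2\sigma^2}{8\kappa^2}\quad(d\ge2).
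$$
Note that $\kappa=0$ for $d=1$ and $\kappa>0$ for $d\ge2$. We prove that $T^*_n$ has a Gumbel limit when $d=1$ or $\limsup Q_n<c_d$. It has a Gaussian limit when $d\ge2$ and $\liminf Q_n>c_d$, and then the maximum comes from tables within a logarithmic factor of the Poissonian regime.

Two elementary lemmas underlie these results. The first shows that $T_n(k)$ is a very irregular function of $k$: the correlation of $T_n(k)$ and $T_n(k+1)$ tends to $\sigma^2$, and not to $1$. Let $r(s)=\frac12\big(3e^{-|s|/2}-e^{-3|s|/2}\big)$.

\begin{lemma}\label{lcov}
There are independent centered Gaussian processes $(G(s))_{s\in\R}$ and $(R(k))_{k\ge1}$ with unit variances and
$$
\E\,G(s)G(s')=r^d(s-s'),\qquad 0\le\E R(a)R(b)\le\frac{\gcd(a,b)^2}{ab},
$$
such that $W(k)=\sigma G(\log k)+\sqrt w\,R(k)$ satisfies
$$
\cov(T_n(a),T_n(b))=(1-1/n)\big(\E\,W(a)W(b)-(ab)^{-d/2}\big).
$$
\end{lemma}

\begin{proof}
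Let $a\le b$ and $g=\gcd(a,b)$, and consider one axis. Each interval of length $1/b$ has at most one point $i/a$ in its interior. The point $i/a$, $0\le i<a$, cuts its interval in proportions $u_i=\{bi/a\}$ and $1-u_i$, where $\{\cdot\}$ is the fractional part. The $u_i$ run $g$ times through the multiples of $g/a$ in $[0,1)$, so $2\sum_iu_i(1-u_i)=(a^2-g^2)/(3a)$. Two independent uniform points share an interval of both partitions with probability $b^{-2}\big(b-2\sum_iu_i(1-u_i)\big)$. Multiplied by $\sqrt{ab}$, this equals
$$
\Gamma(a,b)=\frac23\,r\Big(\log\frac ba\Big)+\frac13\,\rho(a,b),\qquad \rho(a,b)=\frac{g^2}{ab}\,e^{-|\log(b/a)|/2}.
$$
By \eqref{rep} the covariance in question is $(1-1/n)(\Gamma^d(a,b)-(ab)^{-d/2})$.

The function $r$ is positive definite, since its Fourier transform at $y$ is $3/[(y^2+\frac14)(y^2+\frac94)]$. So is $\rho$, by Schur's product theorem and the formula $g^2/(ab)=12\int_0^1(\{ax\}-\frac12)(\{bx\}-\frac12)\,dx$ of \cite{Franel}. Finally, $(\Gamma^d-\sigma^2r^d)/w$ is a convex combination of the kernels $r^{d-j}\rho^j$, $1\le j\le d$. It is thus a correlation function with values between $0$ and $\rho$, and we take it as the covariance of $R$.
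\end{proof}

The second lemma concerns sparse tables. Two points at displacement $u/k$, placed at random on the grid, share a class with probability $p(u)=\prod_{l=1}^d(1-|u_l|)_+$. For real $\theta$ put
\begin{gather*}
\varphi_\theta(u)=\log\big(1+p(u)(e^\theta-1)\big),\qquad \Lambda(\theta)=\int_{\R^d}\varphi_\theta(u)\,du-\theta,\\
v(\theta)=2\Lambda(\theta)/\theta^2,\qquad J(\theta)=\theta\Lambda'(\theta)-2\Lambda(\theta).
\end{gather*}
Since $\int p^j=(2/(j+1))^d$, we have $\Lambda(0)=\Lambda'(0)=0$, $\Lambda''(0)=\int p(1-p)=w$ and $\Lambda'''(0)=\int p(1-p)(1-2p)=\kappa$.

\begin{lemma}\label{lLam}
If $d=1$ or $\theta<0$, then $v(\theta)\le w$. If $d\ge2$, there is $\theta_*>0$ such that $J>0$ on $(0,\theta_*)$ and $J<0$ on $(\theta_*,\infty)$. Thus $v$ increases on the first interval, decreases on the second, and $v_*=v(\theta_*)>w$.
\end{lemma}

\begin{proof}
Under the uniform law on $[-1,1]^d$ the variable $p$ is a product of $d$ independent uniform variables, so it has density $(-\log p)^{d-1}/(d-1)!$. With $p=1/(1+e^z)$ and $f(z)=e^z/(1+e^z)^2$ we get
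$$
\Lambda''(\theta)=\frac{2^d}{(d-1)!}\int_\R f(\theta-z)\,f(z)\log^{d-1}(1+e^z)\,dz.
$$
The function $f$ is log-concave, and $\log(1+e^z)$ is obtained by convolving it twice with the indicator of $[0,\infty)$. Products and convolutions preserve log-concavity \citep{Prekopa}, so $\Lambda''$ is log-concave. In particular $\Lambda''(\theta)\le we^{\kappa\theta/w}$. As $v(\theta)=2\int_0^1(1-y)\Lambda''(y\theta)\,dy$, the first claim follows.

Let $d\ge2$. The function $\Lambda''$ is analytic, and it is integrable because $\Lambda'$ is bounded. Since $\kappa>0$, log-concavity implies that $\Lambda'''$ changes sign exactly once on $(0,\infty)$. Now $J(0)=J'(0)=0$ and $J''=\theta\Lambda'''$, so $J$ is first positive and convex, and then strictly concave. It takes negative values, because $v'=2J/\theta^3$ and $v(\theta)\to0$ as $\theta\to\infty$. The second claim follows.
\end{proof}

Section 2 contains the limit theorems. Section 3 gives their consequences and compares them with earlier work, and the general tools are collected in the appendix. The letters $c,C$ denote positive constants that may depend on $d$ and vary from line to line. We write $|\cdot|$ for the largest absolute entry of a vector or matrix, $\|\cdot\|_q$ for the $L^q$ norm and $\Phi$ for the standard normal distribution function.

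\section{Gumbel and Gaussian asymptotics}

We first treat the case in which the sparsest tables do not affect the maximum. Let
$$
a_n=\sqrt{2wL}+\sigma\sqrt{\log L}-\frac{\sigma}{2\sqrt{\log L}}\,\log\frac{8\pi^2w\log L}{3d\sigma^2}.
$$

\begin{theorem}\label{tha}
Assume that $d=1$, or that $d\ge2$ and $\limsup Q_n<c_d$. Then for every real $x$
\begin{equation}\label{gum}
\P\Big(\frac{\sqrt{\log L}}{\sigma}\,(T_n^*-a_n)\le x\Big)\to\exp(-e^{-x}).
\end{equation}
With $-\inf_{k\le M_n}T_n(k)$ in place of $T_n^*$, \eqref{gum} holds for every $d$ and every $M_n\to\infty$.
\end{theorem}

\begin{proof}
We split the range of $k$ at
$$
k_1=\exp(L^{1/5}),\qquad k_2=\min\big\{M_n,\,(n^2/(2L^{16}))^{1/d}\big\}.
$$
Put $L_i=\log k_i$, so that $L-C\log L\le L_2\le L$. Steps 1--4 use no assumption on $d$ or $Q_n$.

\emph{Step 1: small $k$.} For $k<k_1$ and $q=L^{1/5}$, \eqref{hb} and \eqref{glz} give $\|T_n(k)\|_q\le Cq^2$. Hence $\max_{k<k_1}|T_n(k)|=O_\P(L^{2/5})$ by \eqref{mx}.

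\emph{Step 2: Gaussian comparison.} We apply Theorem~\ref{comp}, with $q=L$ and $\delta=1/L$, to the vectors
$$
Y_j=\Big(\frac1n\sum_{i<j}h_k(X_i,X_j)\Big)_{k_1\le k\le k_2},\qquad j=1,\ldots,n,
$$
which are martingale differences for $\F_j=\sigma(X_1,\ldots,X_j)$. The $(a,b)$ entry of the conditional covariance matrix $V_j$ is $n^{-2}\sum_{i,l<j}h_{ab}(X_i,X_l)$, where $h_{ab}(x,y)=\E\,h_a(x,X)h_b(y,X)$. By \eqref{hb}, $h_{ab}$ is centered in each variable and $|h_{ab}|\le2$. Moreover the integral of $|h_{ab}|$ in either variable is at most $8/k_1$, so that of $h_{ab}^2$ is at most $16/k_1$. Apply \eqref{glz} to the symmetrized terms with $i\ne l$, \eqref{bern} to the centered terms with $i=l$, and then \eqref{mx}. This gives
$$
\sum_j\E|V_j-\E V_j|\le CL^2\big(k_1^{-1/2}+n^{-1/2}\big).
$$

If $k^d\le n$, then \eqref{bern}, applied conditionally on $X_j$, gives $\|Y_j(k)\|_L\le CL/\sqrt n$. The maximum of $|Y_j(k)|$ over these $k$ therefore has third moment at most $CL^3n^{-3/2}$. Group the other $k$ into blocks $[K,2K)$ with $K=2^in^{1/d}\le k_2$, $i\ge0$. On such a block
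$$
|Y_j(k)|\le CK^{d/2}B/n+CK^{-d/2},\qquad B=\#\{i<j:\ |X_i-X_j|<1/K\}.
$$
Given $X_j$, the variable $B$ is binomial with mean at most $2^dn/K^d\le2^d$, so $\E B^3\le Cn/K^d$. The maximum over the block thus has third moment at most $C(K^{d/2}n^{-2}+K^{-3d/2})$. Summing over the blocks and over $j$,
$$
\sum_j\E|Y_j|^3\le C\big(L^3n^{-1/2}+k_2^{d/2}/n\big)\le CL^{-8},
$$
where we used $n\ge e^{L/2}$. By Lemma~\ref{lcov}, the covariances of $T_n$ and $W$ on $[k_1,k_2]$ differ by at most $1/n+1/k_1$. So $\Delta\le CL^{-8}$ in Theorem~\ref{comp}, and the L\'evy distance between the maxima of $T_n$ and of $W$ over $k_1\le k\le k_2$ is $O(1/L)$.

\emph{Step 3: removing $R$.} We claim that
\begin{equation}\label{WS}
\max_{k_1\le k\le k_2}W(k)=S+O_\P(L^{-1/20}),\qquad S=\max_{L_1\le s\le L_2}\big(\sigma G(s)+\sqrt{2ws}\big).
\end{equation}
Since $r^d(s)=1-3ds^2/8+o(s^2)$, we may take $G$ absolutely continuous, with $\E\,G'(s)^2=3d/4$. The upper bound in \eqref{WS} follows from
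\begin{equation}\label{un}
\sum_{k_1\le k\le k_2}\P\big(R(k)>\sqrt{2\log k}+L^{-1/20}\big)\le\sum_{k\le k_2}k^{-1}\exp(-L^{1/20})\to0.
\end{equation}

For the lower bound, condition on $G$. Take an interval of length $L^{-2}$ in $[L_1,L_2]$ that contains the first point $s_0$ at which $S$ is attained. The oscillation of $G$ on it is at most $L^{-1}(\int_0^LG'^2)^{1/2}=O_\P(L^{-1/2})$. The number $N$ of integers whose logarithms lie in it satisfies $\log N=s_0+O(\log L)$. For two distinct such integers $\gcd(a,b)\le|a-b|$, so $\E R(a)R(b)\le\rho_0=2L^{-4}$. By Slepian's inequality, the maximum of $R$ over these integers stochastically dominates $\sqrt{1-\rho_0}\,\max_{1\le i\le N}\zeta_i+\sqrt{\rho_0}\,\zeta_0$, where the $\zeta_i$ are iid standard normal. Uniformly in $s_0\in[L_1,L_2]$, the latter variable equals
$$
\sqrt{2\log N}+O_\P\Big(\frac{\log\log N}{\sqrt{\log N}}\Big)=\sqrt{2s_0}+O_\P(L^{-1/10}\log L).
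$$
This proves \eqref{WS}.

\emph{Step 4: the law of $S$.} Put
$$
\ell=\sqrt{\log L},\qquad \beta=\frac{\sqrt{2w}}\sigma,\qquad \tau=\frac{2\sqrt L}{\beta\ell},\qquad z=\ell-\frac1\ell\log\frac{2\pi\beta\ell}{\sqrt{3d}}.
$$
After time reversal, $(S-\sqrt{2wL_2})/\sigma$ has the law of the maximum of $G(s)-\psi(s)$ over $0\le s\le L_2-L_1$, where $\psi(s)=\beta(\sqrt{L_2}-\sqrt{L_2-s})$. We have $\ell\psi(\tau y)\ge y$, and $\ell\psi(\tau y)\to y$ uniformly for bounded $y$. The function $\nu$ of Theorem~\ref{llr} is $\nu(y)=\sqrt{3d}\,e^{-y^2/2}/(4\pi)$, and $z$ was chosen so that $\tau\nu(z+y/\ell)\to e^{-y}$.

Fix an integer $A>|x|$. Bound $\psi$ on $[0,A\tau]$ from both sides by step functions, apply Theorem~\ref{llr}, and refine the steps. This gives
$$
\P\Big(\max_{0\le s\le A\tau}(G(s)-\psi(s))\le z+x/\ell\Big)\to\exp\Big(-\int_0^Ae^{-x-y}\,dy\Big).
$$
By \eqref{rice}, applied to the intervals $[j\tau,(j+1)\tau]$, the level $z+x/\ell$ is exceeded beyond $A\tau$ with probability at most $C\sum_{j\ge A}e^{-(x+j)/2}$ for large $n$. Let $A\to\infty$, and note that $a_n=\sqrt{2wL_2}+\sigma z+o(1/\ell)$. Together with Steps 1--3 we obtain that
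\begin{equation}\label{dense}
\text{\eqref{gum} holds with }\max_{k\le k_2}T_n(k)\text{ in place of }T_n^*.
\end{equation}
The same proof applies to $-T_n$.

\emph{Step 5: a Poisson model for sparse tables.} If $k_2=M_n$ we are done. Passing to subsequences, we may assume that $k_2<M_n$ for all $n$. Then $k>k_2$ means $\mu_k<L^{16}$, and $L=(2/d)\log n+O(\log L)$.

For $i<j$ let $D_{ij}$ be $(n^2/2)^{1/d}$ times the representative of $X_j-X_i$ modulo $1$ in $[-\frac12,\frac12)^d$. It is uniformly distributed and independent of $X_i$. For $k\ge2$, the points $X_i$ and $X_j$ share a class if and only if $\{kX_i\}+\mu_k^{-1/d}D_{ij}\in[0,1)^d$, with fractional parts taken coordinatewise. So all the $U_n(k)$, $k>k_2$, are functions of the point process formed by the pairs $(X_i,D_{ij})$ with $|D_{ij}|<L^{16/d}$.

Split the state space of this process into finitely many cells, and apply Theorem~\ref{agg} to the indicators that a given pair falls in a given cell. Two indicators are neighbors if their pairs have a common index. A pair is retained with probability $O(L^{16}/n^2)$, and these events are pairwise independent. The bound of Theorem~\ref{agg} is therefore $O(L^{32}/n)$, whatever the cells are. On refining them, the same bound holds for the total variation distance between our point process and a Poisson process of intensity $1-1/n$. Changing the intensity to $1$ costs $O(L^{16}/n)$.

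Consequently, up to an event of vanishing probability and a uniform error $O(L^8/n)$, we may replace $(T_n(k))_{k>k_2}$ by
$$
T(k)=\frac{U(k)-\mu_k}{\sqrt{\mu_k}},\qquad U(k)=\sum_jB_j(k),
$$
where
$$
B_j(k)=I\big(\{k\xi_j\}+\mu_k^{-1/d}D_j\in[0,1)^d\big).
$$
Here $D=(D_j)$ is a Poisson process of unit intensity on $\R^d$, and the $\xi_j$ are iid uniform on $[0,1)^d$ and independent of $D$. Given $D$, and for fixed $k$, the $B_j(k)$ are independent Bernoulli variables with means $p(\mu_k^{-1/d}D_j)$.

\emph{Step 6: upper bounds in the Poisson model.} By the law of large numbers, and because $D$ avoids a neighborhood of $0$, there is a finite random variable $\Xi$ such that $\#\{j:|D_j|\le\mu^{1/d}\}\le2^{d+1}\mu+\Xi\sqrt\mu$ for all $\mu>0$. So for any fixed $0<\eps\le4^{-d-1}w$,
\begin{equation}\label{tiny}
\sup_{\mu_k\le\eps L}|T(k)|\le\sqrt{wL}+O_\P(1).
\end{equation}

For $\eps L\le\mu\le L^{16}$, call a deterministic function $\theta=\theta(\mu)$ \emph{admissible} if it has constant sign, $c\le|\theta|\sqrt{\mu/L}\le C$, and it is Lipschitz in $s=\log\mu$ uniformly in $n$. Such a function is bounded. Define
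$$
t(\mu)=\frac{L+\mu\Lambda(\theta)}{|\theta|\sqrt\mu},\qquad
Z(\mu)=\frac{\sum_j\varphi_\theta(\mu^{-1/d}D_j)-\mu(\Lambda(\theta)+\theta)}{\theta\sqrt\mu}.
$$
For $\mu=\mu_k$ we have $\E(e^{\theta\sqrt\mu\,T(k)}\mid D)=\exp(\mu\Lambda(\theta)+\theta\sqrt\mu\,Z(\mu))$. By Markov's inequality,
$$
\P\big(\theta\sqrt\mu\,(T(k)-Z(\mu))>\mu\Lambda(\theta)+L+\log L\big)\le e^{-L}/L.
$$
There are at most $e^L$ integers $k\le M_n$ with $\mu_k\ge\eps L$. Hence, with probability tending to one, for all $k\le M_n$ with $\eps L\le\mu_k\le L^{16}$,
\begin{equation}\label{key}
\pm T(k)\le t(\mu_k)\pm Z(\mu_k)+CL^{-1/2}\log L,
\end{equation}
where $\pm$ is the sign of $\theta$.

The variable $Z(\mu)$ is the compensated Poisson sum of $f_s(y)=\mu^{-1/2}\varphi_\theta(\mu^{-1/d}y)/\theta$. The ratio $\varphi_\theta/\theta$ is a smooth function of $(\theta,p)\in\R\times[0,1]$ that vanishes at $p=0$. So $f_s(y)$ is Lipschitz in $s$, and
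$$
|f_s(y)|+|\partial_sf_s(y)|\le C\mu^{-1/2}I(|y|\le\mu^{1/d}).
$$
It follows that $Z$ is absolutely continuous in $s$, and that $\E Z^4+\E(\partial_sZ)^4\le C$ for almost every $s$. The range of $s$ has length between $1$ and $C\log L$, and on it $\sup Z^4\le\int(Z^4+4|Z|^3|\partial_sZ|)\,ds$. Thus, for any $\mu'$ in the range and any $\eta>0$,
\begin{equation}\label{Zb}
\sup_\mu|Z(\mu)|=O_\P(\log^{1/4}L),\qquad \E\sup_{|\log(\mu/\mu')|\le\eta}|Z(\mu)-Z(\mu')|\le C\eta.
\end{equation}

\emph{Step 7: conclusion.} Take $\theta=\pm\sqrt{2L/(w\mu)}$, for which $t(\mu)=\sqrt{wL/2}\,(1+v(\theta)/w)$. If $d=1$ or $\theta<0$, Lemma~\ref{lLam} gives $t(\mu)\le\sqrt{2wL}$. If $d\ge2$, $\theta>0$ and $Q_n$ is bounded, then $\mu_k\ge\log^2n/(2Q_n\log\log n)$ for $k\le M_n$. So $\theta\to0$ uniformly, $v(\theta)=w+(\kappa/3+o(1))\theta$, and
$$
t(\mu_k)=\sqrt{2wL}+\frac{(\kappa+o(1))L}{3w\sqrt{\mu_k}}\le\sqrt{2wL}+\big(\sqrt{Q_n/c_d}+o(1)\big)\sigma\sqrt{\log L}.
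$$
In each case of the theorem, \eqref{tiny}--\eqref{Zb} now show that the supremum of $\pm T_n(k)$ over $k_2<k\le M_n$ is below $a_n-1$ with probability tending to one. The result follows from \eqref{dense}.
\end{proof}

For $d\ge2$ the inequality $v_*>w$ allows the sparse tables to take over. To describe this, put $\mu_*=L/\Lambda(\theta_*)$. The function $\theta\Lambda'(\theta)-\Lambda(\theta)$ has derivative $\theta\Lambda''(\theta)$, so on $[0,\theta_*]$ it increases from $0$ to $\Lambda(\theta_*)$ and is of order $\theta^2$. For $\mu\ge\mu_*$ let $\theta(\mu)\in(0,\theta_*]$ be the solution of
\begin{equation}\label{th}
\theta\Lambda'(\theta)-\Lambda(\theta)=L/\mu,
\end{equation}
and set
$$
\bmu=\max\Big(\mu_*,\frac{n^2}{2M_n^d}\Big),\quad \theta_n=\theta(\bmu),\quad b_n=\sqrt{\bmu}\,\Lambda'(\theta_n),\quad s_n^2=\frac1{\theta_n^2}\int_{\R^d}\varphi_{\theta_n}^2(u)\,du.
$$

\begin{theorem}\label{thb}
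Assume that $d\ge2$ and $\liminf Q_n>c_d$. Then
\begin{equation}\label{nor}
\frac{T_n^*-b_n}{s_n}\stackrel d\to N,\qquad N\sim\mathrm{Norm}(0,1).
\end{equation}
With probability tending to one the supremum is attained, and any maximizer $\hat k_n$ satisfies $\mu_{\hat k_n}/\bmu\to1$ in probability.
\end{theorem}

\begin{proof}
We work in the Poisson model of the previous proof, with $\eps<1/\Lambda(\theta_*)$. Until the last step we use only $\liminf Q_n>0$. This implies $k_2<M_n$ and $\mu_*\le\bmu=O(L^2/\log L)$.

\emph{Step 1: the function $t$.} For $\mu\ge\mu_*$ define $\theta(\mu)$ by \eqref{th}, and for $\mu<\mu_*$ put $\theta(\mu)=\theta_*\sqrt{\mu_*/\mu}$. This function is admissible, since $d\theta/d\log\mu=-L/(\mu\theta\Lambda''(\theta))=O(\theta)$ for $\mu>\mu_*$. For $\mu\le\mu_*$ we have
\begin{equation}\label{left}
t(\mu)=\sqrt{v_*L/2}\,\big(1+v(\theta)/v_*\big).
\end{equation}
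For $\mu\ge\mu_*$, equation \eqref{th} says that the derivative in $\theta$ of the expression defining $t$ vanishes. Therefore
\begin{equation}\label{der}
t(\mu)=\sqrt\mu\,\Lambda'(\theta),\qquad \frac{dt}{d\log\mu}=-\frac{\sqrt\mu\,J(\theta)}{2\theta}\le0,
\end{equation}
and in particular $b_n=t(\bmu)$. As $\mu/L\to\infty$ we have $\theta^2\sim2L/(w\mu)$, $J(\theta)\sim\kappa\theta^3/6$ and $t(\mu)/\sqrt{2wL}\to1$. Integrating \eqref{der} from $\mu$ to $\infty$ shows that $b_n\ge\sqrt{2wL}$, and that
\begin{equation}\label{texp}
t(\mu)=\sqrt{2wL}+\frac{(\kappa+o(1))L}{3w\sqrt\mu}\qquad\text{as }\mu/L\to\infty.
\end{equation}

By \eqref{left} and \eqref{der}, $t(\mu_k)\le b_n$ for all $k\le M_n$. We claim that for each $\eta>0$ there is $c_\eta>0$ such that, for these $k$,
\begin{equation}\label{gap}
t(\mu_k)\le b_n-c_\eta\sqrt{\log L}\qquad\text{if }|\log(\mu_k/\bmu)|\ge\eta.
\end{equation}
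The case $\mu_k<\bmu$ occurs only when $\bmu=\mu_*$, and then \eqref{left} and Lemma~\ref{lLam} give a gap of order $\sqrt L$. For the other case, note that $\theta$ stays away from $\theta_*$ when $\bmu e^{\eta/2}\le\mu\le\bmu e^\eta$, so that $J(\theta)$ is of order $\theta^3$ there. By \eqref{der}, $t$ falls across this interval by an amount of order $L/\sqrt{\bmu}$, which is at least a constant times $\sqrt{\log L}$.

\emph{Step 2: the upper bound.} Let $Z_n=Z(\bmu)$. This is a compensated Poisson sum with jumps $O(\bmu^{-1/2})$, and its variance $s_n^2$ is bounded away from $0$ and $\infty$. Hence $Z_n/s_n\stackrel d\to N$. By \eqref{tiny}--\eqref{Zb} and \eqref{gap}, for each $\eta>0$,
\begin{equation}\label{far}
\sup\{T(k)-b_n:\ k_2<k\le M_n,\ |\log(\mu_k/\bmu)|\ge\eta\}\stackrel\P\to-\infty.
\end{equation}
For the remaining $k$ use \eqref{key} and the second part of \eqref{Zb}, and then let $\eta\to0$. We get
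$$
\sup_{k_2<k\le M_n}T(k)\le b_n+Z_n+o_\P(1).
$$

\emph{Step 3: a conditional tail estimate.} Fix $\delta>0$ and put
$$
p_j=p(\bmu^{-1/d}D_j),\qquad y=\bmu+\sqrt{\bmu}\,(b_n+Z_n-\delta).
$$
Given $D$, let $\bar U$ be a sum of independent Bernoulli variables with means $p_j$, and let $\pi_n=\P(\bar U\ge y\mid D)$. The conditional cumulant generating function of $\bar U$ is $H(\theta)=\sum_j\varphi_\theta(\bmu^{-1/d}D_j)$. The definitions of $t$ and $Z$ give
$$
\theta_ny-H(\theta_n)=L-\delta\theta_n\sqrt{\bmu}.
$$
Under the law tilted by $e^{\theta_n\bar U}$ the summands are again independent Bernoulli variables. The mean and the variance of their sum are
$$
H'(\theta_n)=\bmu(1+\Lambda'(\theta_n))+O_\P(\sqrt{\bmu})=y+O_\P(\sqrt{\bmu}),\qquad H''(\theta_n)=\bmu\Lambda''(\theta_n)+O_\P(\sqrt{\bmu}),
$$
because both are Poisson sums with variance $O(\bmu)$. By the Berry--Esseen theorem, the tilted probability $\tilde\pi_n$ of the event $y\le\bar U\le y+\delta\sqrt{\bmu}/2$ satisfies $1/\tilde\pi_n=O_\P(1)$. Undoing the tilt,
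\begin{equation}\label{pi}
\pi_n\ge\tilde\pi_n\exp\big(-L+\delta\theta_n\sqrt{\bmu}/2\big)\ge\tilde\pi_n\exp\big(-L+c\delta\sqrt L\big).
\end{equation}

\emph{Step 4: the lower bound.} Let $\bar k=(n^2/(2\bmu))^{1/d}\le M_n$, and let $\mathcal K$ be the set of integers in $[(1-L^{-12})\bar k,\bar k]$. Then $\#\mathcal K=\exp(L-O(\log L))$, and $\bmu\le\mu_k\le\bmu(1+CL^{-12})$ for $k\in\mathcal K$. Call $j$ active if $p(\mu_k^{-1/d}D_j)>0$ for some $k\in\mathcal K$. Only active indices contribute to $\bar U$ and to $U(k)$, $k\in\mathcal K$.

The function $p^{-3/4}$ is integrable on $(-1,1)^d$, so the set $\{0<p<L^{-4}\}$ has volume $O(L^{-3})$. The set $\{p>1-L^{-4}\}$ has volume $O(L^{-4})$. The expected number of active $j$ with $p_j=0$ is $O(\bmu L^{-12})$. Since $\bmu\le L^2$, with probability tending to one there are at most $L^3$ active indices, and all of them satisfy $L^{-4}\le p_j\le1-L^{-4}$. We condition on such a $D$.

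Let $a\ne b$ belong to $\mathcal K$, let $g=\gcd(a,b)$, and let $\xi$ be uniform on $[0,1)$. Given $\{a\xi\}$, the variable $\{b\xi\}$ is uniform on $a/g$ equally spaced points. So for any intervals $I_1,I_2\subset[0,1)$, the probability that $\{a\xi\}\in I_1$ and $\{b\xi\}\in I_2$ differs from the product of their lengths by at most $g/a\le|a-b|/a\le2L^{-12}$. Apply this in each coordinate. The four probabilities that define the law of $(B_j(a),B_j(b))$ are then within $O(L^{-12})$ of those for two independent Bernoulli$(p_j)$ variables. The latter are at least $L^{-8}$, so the ratios are $1+O(L^{-4})$. Multiplying over the active $j$, we obtain, uniformly in $a\ne b$,
\begin{align*}
\P(U(a)\ge y\mid D)&=(1+O(1/L))\,\pi_n,\\
\P(U(a)\ge y,\ U(b)\ge y\mid D)&=(1+O(1/L))\,\pi_n^2.
\end{align*}
By \eqref{pi}, $\pi_n\#\mathcal K\to\infty$ in probability. Chebyshev's inequality now shows that, with probability tending to one, $U(k)\ge y$ for some $k\in\mathcal K$. For this $k$ we have $T(k)\ge b_n+Z_n-\delta-o_\P(1)$. As $\delta$ is arbitrary, together with Step 2 this gives
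\begin{equation}\label{sparse}
\sup_{k_2<k\le M_n}T_n(k)=b_n+Z_n+o_\P(1).
\end{equation}

\emph{Step 5: conclusion.} Choose $c'$ with $c_d<c'<\liminf Q_n$, and let $\mu'=\log^2n/(2c'\log\log n)$. Eventually $\bmu\le\mu'$, so \eqref{der} and \eqref{texp} give
$$
b_n\ge t(\mu')=\sqrt{2wL}+\big(\sqrt{c'/c_d}+o(1)\big)\sigma\sqrt{\log L}.
$$
Thus $b_n-a_n\to\infty$, and by \eqref{dense} the values $k\le k_2$ can be ignored. Now \eqref{nor} follows from \eqref{sparse}. Almost surely $T_n(k)\to0$ as $k\to\infty$, so a positive supremum is attained, and \eqref{far} locates the maximizers.
\end{proof}

A histogram also depends on the origin of its grid. For $\omega\in[0,1)^d$ let $T_n(k,\omega)$ be the statistic $T_n(k)$ computed from the points $X_i+\omega/k$ modulo $1$. This further freedom does not change the limit laws, or even the normalizing constants.

\begin{theorem}\label{thc}
If $\liminf\log M_n/\log n>0$, then \eqref{gum} and \eqref{nor} hold, under their respective assumptions, with $\sup_{k\le M_n}\sup_\omega T_n(k,\omega)$ in place of $T_n^*$.
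\end{theorem}

\begin{proof}
The lower bounds come from $\omega=0$, so we only revisit the upper bounds. Now $L$ is of order $\log n$. As a function of $\omega_l$, the statistic is constant between consecutive points $1-\{kX_{i,l}\}$, $i\le n$. With probability $1-O(1/n)$, for all $k\le n^2$ and $l\le d$, these points cut $[0,1)$ into intervals longer than $n^{-5}$. For $k\le k_2$ we may therefore restrict $\omega$ to $\Omega=n^{-5}\mathbb Z^d\cap[0,1)^d$.

Let $k<k_1$. Write the chi-square statistic as $m\sum_iA_i^2(\omega)$, where $A_i(\omega)=(N_i(\omega)-n/m)/\sqrt n$, and put $\gamma=k_1^{-5d}=n^{-o(1)}$. By \eqref{bern} and \eqref{mx} with $q=\log n$,
$$
A_i(\omega)=O_\P(\sqrt{\log n}),\qquad A_i(\omega)-A_i(\omega')=O_\P(\sqrt{\gamma\log n}),
$$
uniformly in $k$, $i$ and $\omega,\omega'\in\Omega$ with $|\omega-\omega'|\le\gamma$. Passing to a $\gamma$-net of $\Omega$ thus changes the maximum by $O_\P(k_1^{2d}\sqrt\gamma\log n)=o_\P(1)$. The net has at most $k_1^C$ points, so Step 1 of Theorem~\ref{tha} again gives the bound $O_\P(L^{2/5})$.

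Let $k_1\le k\le k_2$. Step 2 of Theorem~\ref{tha} applies to the coordinates $(k,\omega)$, $\omega\in\Omega$, with $q=CL$ and with distances measured on the torus. In the proof of Lemma~\ref{lcov}, for shifts $\omega,\omega'$ on one axis, we now have $u_i=\{b(i-\omega)/a+\omega'\}$. Let $P(u)=1-6\{u\}(1-\{u\})=6\pi^{-2}\sum_{j\ge1}j^{-2}\cos2\pi ju$. Summing this Fourier series over the $u_i$ shows that $g^2/(ab)$ is replaced by
$$
\frac{g^2}{ab}\,P\Big(\frac{a\omega'-b\omega}g\Big)=12\int_0^1\Big(\{ax+\omega\}-\frac12\Big)\Big(\{bx+\omega'\}-\frac12\Big)dx,
$$
which is again a positive definite kernel. The comparison process is therefore $\sigma G(\log k)+\sqrt w\,R(k,\omega)$, where $R$ is independent of $G$, has unit variance, and satisfies $\E(R(k,\omega)-R(k,\omega'))^2\le C|\omega-\omega'|$. On a cube of side $L^{-2}$, Dudley's bound gives $\E\sup_\omega R(k,\omega)\le C/L$. By Borell's inequality, \eqref{un} holds for $\sup_\omega R(k,\omega)$ with an extra factor $CL^{2d}$, and still tends to zero. So \eqref{WS} and \eqref{dense} persist.

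In the Poisson model, $\{k\xi_j\}$ becomes $\{k\xi_j+\omega\}$, and \eqref{tiny} holds uniformly in $\omega$. Cover $[0,1)^d$ by $O(L^{17d})$ cubes of side $L^{-17}$, and replace each indicator by its supremum over a cube. Given $D$, these suprema are independent. Their means are increased by $O(L^{-17})$, and only for the $O_\P(L^{16})$ indices with $|D_j|<L^{16/d}$. For admissible $\theta>0$ the conditional cumulant generating function therefore increases by $o_\P(1)$, uniformly. The union bound over the cubes replaces $\log L$ by $C\log L$. Hence \eqref{key} holds with the plus sign for $\sup_\omega T(k,\omega)$, with the same $t$ and $Z$, and the rest of both proofs is unchanged.
\end{proof}

\section{Discussion}

The proofs also describe the boundary between the two regimes.

\begin{remark}
{\bf The case $Q_n\to c_d$.} Here \eqref{dense} and \eqref{sparse} both apply, so $T_n^*=\max(a_n,b_n+Z_n)+o_\P(1)$. Moreover $\theta_n\to0$, and hence $s_n^2\to\int p^2=\sigma^2$. If $(a_n-b_n)/\sigma\to y\in\R$, then $(T_n^*-b_n)/\sigma\stackrel d\to\max(y,N)$.
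\end{remark}

With no bound on the number of classes we have $L=(2/d)\log n$, and for $d\ge2$ also $\theta_n=\theta_*$ and $b_n=\sqrt{2v_*L}$. This gives the following.

\begin{cor}[\bf Unrestricted search]\label{cor}
Let $M_n=\infty$. If $d=1$ and $L=2\log n$, then
$$
\sqrt{\frac32\log L}\,\Big(T_n^*-\sqrt{\frac43\log n}\Big)-\log L+\frac12\log\frac{4\pi^2\log L}3
$$
converges in distribution to the standard Gumbel law. If $d\ge2$, then
$$
T_n^*-2\sqrt{\frac{v_*\log n}d}\stackrel d\to\mathrm{Norm}\Big(0,\ \theta_*^{-2}\!\int\varphi_{\theta_*}^2\Big),\qquad
\frac{\hat k_n^d\,\log n}{n^2}\stackrel\P\to\frac{d\,\Lambda(\theta_*)}4.
$$
\end{cor}

\begin{example}
Suppose that $T_n(k)$ is referred to the normal table as if $k$ had been fixed in advance. By Corollary~\ref{cor}, the smallest $p$-value obtainable from null data is $n^{-2/3+o_\P(1)}$ for $d=1$, and $n^{-2v_*/d+o_\P(1)}$ for $d\ge2$. For $d=2$ we have $c_2=200/9$ and, in terms of the dilogarithm,
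$$
\Lambda(\theta)=3\theta-8+4\,\frac{\theta-\mathrm{Li}_2(1-e^\theta)}{e^\theta-1}.
$$
Numerically $\theta_*\approx2.8$ and $v_*\approx0.639$, whereas $w=5/9$. A Gaussian process with the covariance of $T_n$ would thus give the wrong answer already in the leading term.
\end{example}

\begin{remark}
{\bf Critical values.} For $0<\alpha<1$, take the critical value $a_n-\sigma\log(-\log(1-\alpha))/\sqrt{\log L}$ in the setting of Theorem~\ref{tha}, and $b_n+s_n\Phi^{-1}(1-\alpha)$ in that of Theorem~\ref{thb}. The test that rejects when $T_n(\hat k)$ exceeds this value has asymptotic level at most $\alpha$, uniformly over all data-driven $\hat k\le M_n$. The level $\alpha$ is attained by the maximizing choice.
\end{remark}

We now turn to earlier work. Limit theorems for a deterministic, growing number of classes go back to \cite{Steck}, \cite{Holst} and \cite{Morris}. Those of \cite{RW} were extended to related statistics by \cite{Kim} and, with error bounds, by \cite{Daly}. The deterministic choice of the number of classes is studied in \cite{MW} and \cite{KOS}. The classical theory of random cells \citep{Pollard} keeps their number fixed, as does the maximally selected statistic of \cite{MS}, in which a cut point varies.

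Tests that select or combine several numbers of classes are also known. \cite{Bogdan} uses a Schwarz-type selection rule. \cite{Ingster} combines dyadic partitions with a threshold of order $\sqrt{\log\log n}$, and \cite{FL} calibrate such combinations by simulation. For nested orthogonal series, the maximum over the dimension obeys the theorem of \cite{DE}; see \cite{Fan}. The partitions considered here are not nested. Their arithmetic creates the component $R$ and raises the order of the maximum from $\sqrt{\log L}$ to $\sqrt L$. We know of no earlier limit law for the maximum over all numbers of classes.

Several ingredients come from elsewhere. The martingale in Theorem~\ref{tha} is a vector version of the one used by \cite{RW}. Theorem~\ref{comp} combines Lindeberg's method with the smooth maximum, as in \cite{CCK} and, for martingales, \cite{BO}. \cite{IK} give general Gaussian approximations for high-dimensional $U$-statistics, with an application to adaptive testing; by Theorem~\ref{thb}, no such approximation holds over the full range of $k$ when $d\ge2$. The kernel $p$ and the factor $2/3$ are familiar from the averaged shifted histogram of \cite{Scott}, and Poisson limits for close pairs go back to \cite{SB}. Normal limits for the maxima of strongly dependent Gaussian sequences appear in \cite{MY}.

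The dichotomy of Lemma~\ref{lLam} has a close relative in \cite{KW}. There the standardized increments of a random walk are classified by the ratio of the cumulant generating function to $\theta^2/2$, and Gumbel limits are obtained. In our problem the relevant cumulant generating function is a conditional one, and its fluctuation $Z_n$ produces the normal limit.

\begin{remark}
The results concern a simple hypothesis and cubic classes. Estimated parameters and different numbers of classes on different axes are not covered. We give no rates of convergence, and the iterated logarithms suggest that convergence is slow. Since the null law of $T_n^*$ depends only on $n$, $d$ and $M_n$, it can be simulated when $n$ is moderate.
\end{remark}

\appendix

\section{Limit Theorems}

The first result is proved here in the form we need. The other two are quoted.

\begin{athm}[\bf Gaussian comparison for maxima of martingales]\label{comp}
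Let $(Y_j,\F_j)_{j\le n}$ be bounded martingale differences in $\R^N$, where $N\le e^q$ and $q\ge3$. Let $V_j=\E(Y_jY_j^\top\mid\F_{j-1})$ and $Y=\sum_jY_j$. For a centered Gaussian vector $W$ in $\R^N$ put
$$
\Delta=|\cov\,Y-\cov\,W|+\sum_j\E|V_j-\E V_j|+\sum_j\E|Y_j|^3.
$$
Then for all real $x$ and $0<\delta\le1$,
$$
\P\big(\max_iY(i)\le x\big)\le\P\big(\max_iW(i)\le x+\delta\big)+Cq^4\delta^{-3}\Delta,
$$
and the same holds with $Y$ and $W$ interchanged.
\end{athm}

\begin{proof}
Let $\gamma=2q/\delta$ and $F(y)=\gamma^{-1}\log\sum_ie^{\gamma y_i}$, so that $0\le F(y)-\max_iy_i\le\delta/2$. At every point, the absolute values of the partial derivatives of $F$ of orders $1$, $2$ and $3$ sum to at most $1$, $2\gamma$ and $6\gamma^2$, respectively. Fix a smooth nonincreasing $\phi$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$, and put $f=\phi((F-x)/\delta)$. Then $I(\max_iy_i\le x)\le f(y)\le I(\max_iy_i\le x+\delta)$. The corresponding sums of second and third derivatives of $f$ are at most $K=Cq^2\delta^{-3}$.

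Let the vectors $\zeta_j\sim\mathrm{Norm}(0,\E V_j)$ be independent of each other and of $\F_n$. By \eqref{mx}, $\E|\zeta_j|^3\le Cq^{3/2}\E|Y_j|^3$. Expand $f$ around $S_j=\sum_{i<j}Y_i+\sum_{i>j}\zeta_i$, and condition on $\F_{j-1}$ and $(\zeta_i)_{i>j}$. The linear terms vanish, and
$$
|\E f(S_j+Y_j)-\E f(S_j+\zeta_j)|\le K\big(\E|V_j-\E V_j|+\E|Y_j|^3+\E|\zeta_j|^3\big).
$$
Summing over $j$ compares $Y$ with $\zeta=\sum_j\zeta_j$, which has the same covariance as $Y$. Finally, Gaussian integration by parts along $\sqrt u\,\zeta+\sqrt{1-u}\,W$, with $W$ independent of $\zeta$, gives $|\E f(\zeta)-\E f(W)|\le K|\cov\,Y-\cov\,W|$.
\end{proof}

\begin{athm}[\bf Extremes of smooth Gaussian processes]\label{llr}
\citep[Chapters 7--9]{LLR}. Let $G$ be a continuous centered stationary Gaussian process whose covariance is $1-\lambda s^2/2+o(s^2)$ at $0$, with $\lambda>0$, and is $o(1/\log s)$ at infinity. Put $\nu(z)=\sqrt\lambda\,e^{-z^2/2}/(2\pi)$. Then
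\begin{equation}\label{rice}
\P\Big(\max_{[0,\tau]}G>z\Big)\le1-\Phi(z)+\tau\nu(z).
\end{equation}
If $0=y_0<\cdots<y_l$ are fixed, and $\tau,z_1,\ldots,z_l\to\infty$ with $\tau\nu(z_i)\to\alpha_i\in(0,\infty)$, then
$$
\P\Big(\max_{[\tau y_{i-1},\tau y_i]}G\le z_i,\ i=1,\ldots,l\Big)\to\exp\Big(-\sum_i\alpha_i(y_i-y_{i-1})\Big).
$$
\end{athm}

\begin{athm}[\bf Poisson process approximation]\label{agg}
\citep[Theorem 2]{AGG}. Let $(I_\alpha)$ be finitely many indicators. Suppose that each $\alpha$ has a set of neighbors $\mathcal N_\alpha\ni\alpha$ such that $I_\alpha$ is independent of $(I_\beta)_{\beta\notin\mathcal N_\alpha}$. Then the total variation distance between $(I_\alpha)$ and a family of independent Poisson variables with the same means is at most
$$
4\sum_\alpha\sum_{\beta\in\mathcal N_\alpha}\E I_\alpha\,\E I_\beta+4\sum_\alpha\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\E\,I_\alpha I_\beta.
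$$
\end{athm}

\section{Moment Inequalities}

Throughout, $q\ge2$ and $C$ is universal. For the Gaussian inequalities of Slepian, Borell and Dudley see \citet[Chapters 1--2]{AT}.

\subsection*{\bf Maxima}
For any random variables $\zeta_1,\ldots,\zeta_N$,
\begin{equation}\label{mx}
\big\|\max_i|\zeta_i|\big\|_q\le N^{1/q}\max_i\|\zeta_i\|_q.
\end{equation}

\subsection*{\bf Bernstein inequality}
If the $\zeta_i$ are independent and centered, and $|\zeta_i|\le B$, then
\begin{equation}\label{bern}
\Big\|\sum_i\zeta_i\Big\|_q\le C\Big(q\sum_i\E\zeta_i^2\Big)^{1/2}+CqB.
\end{equation}

\subsection*{\bf GLZ inequality}
The following is a weakened moment form of the exponential inequality of \citet[Section 3]{GLZ}. If $X,X_1,\ldots,X_n$ are iid and $h$ is bounded and symmetric, with $\E h(x,X)=0$ for all $x$, then
\begin{equation}\label{glz}
\Big\|\sum_{i<j}h(X_i,X_j)\Big\|_q\le Cq^2\Big(n\sup_x\|h(x,X)\|_2+\sup|h|\Big).
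\end{equation}

\end{document}
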